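# Likelihood inference for a random scale perturbation of an AR(1) process, up to and at the unit root

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian AR(1) process with coefficient $a$ and innovation variance $\beta^2$ is observed with multiplicative noise. Genon-Catalot and Kessler obtained the limit of the normalized log-likelihood at the true parameter when $|a|<1$. We prove a second order expansion which also holds at wrong parameter values and is uniform up to and including $a=1$. At the unit root, the exact maximum likelihood estimator of $\beta$ converges at the rate $n^{1/4}(\log n)^{1/2}$ to a mixed normal law governed by Brownian local time. The estimator of $a$ has the same limit as if there were no noise.

**MSC:** primary 62M05, 62F12; secondary 93E11, 60J55.

**Keywords:** hidden Markov models, explicit filter, unit root, local time, mixed normality.

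**Running title:** A hidden AR(1) process at the unit root.

## 1 Introduction

In a hidden Markov model, a Markov chain $(U_n)$ is seen only through noisy observations $(Z_n)$. The large sample study of the likelihood $L_n(\theta)$ usually starts from the limit of $n^{-1}\log L_n(\theta)$. For a finite state space, the maximum likelihood estimator was studied by Leroux (1992) and Bickel et al. (1998), and for a compact one by Douc and Matias (2001). For non compact spaces, convergence of the log-likelihood or consistency was later obtained by Genon-Catalot and Larédo (2006), Douc et al. (2011) and Douc and Moulines (2012). All these works assume ergodic observations. Douc et al. (2010) consider non ergodic chains, but their subject is the forgetting of the initial distribution.

We consider the model of Genon-Catalot (2003), in which an AR(1) process is multiplied by a heavy-tailed noise. Its filter is explicit (see also Genon-Catalot and Kessler, 2004a). The main theorem of Genon-Catalot and Kessler (2004b, Theorem 4.1) states that, in the stationary case $|a_0|<1$, $n^{-1}\log L_n(\theta_0)$ converges almost surely to a constant $H(\theta_0)$. This constant is defined through the infinite past and is not computed.

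Here we remove the ergodicity assumption and go to the next order. We give an explicit expansion of $\log L_n(\theta)$, valid also for $\theta\ne\theta_0$, with an error bound that is uniform in $n$ and in $a_0\in[1/2,1]$ (Theorem 4.1). For $a_0<1$ it yields an expansion of $H(\theta_0)$ near the boundary. For $a_0=1$, the first order term does not depend on $\beta$, and the contrast appears at the scale $\sqrt n\log n$:
$$\frac{1}{\sqrt n\log n}\log\frac{L_n(1,\beta)}{L_n(1,\beta_0)}\Longrightarrow-\frac{(\beta-\beta_0)^2}{2\beta\beta_0}\,\mathcal L ,$$
where $\mathcal L$ is a Brownian local time at zero. We then find the joint limit law of the global maximum likelihood estimator of $(a,\beta)$ (Theorem 6.1).

The closest rates that we know of are the following. Gloter and Jacod (2001) obtain $n^{1/4}$ for a diffusion coefficient under additive noise, and Hoffmann (2002) obtains this rate in a stochastic volatility model. Local time and the rate $n^{1/4}$ occur in regressions on an *observed* random walk (Park and Phillips, 2001). The additional factor $(\log n)^{1/2}$ found here arises because a multiplicative noise is small when the signal is near zero. The limit for $a$ is the classical one for an observed process (Dickey and Fuller, 1979; Phillips, 1987).

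Section 2 describes the model. In Section 3, we show that the polynomial formed with the mixture weights of the filter has real zeros, which move monotonically with $\beta$. Section 4 uses this to prove stability estimates and the expansion. Section 5 gives quadratic approximations at the unit root, and Section 6 treats the estimator. Section 7 discusses the explosive case and open problems. Three lemmas are proved in the Appendix.

## 2 Model and assumptions

We observe $Z_1,\dots,Z_n$, where
$$Z_k=U_k\varepsilon_k,\qquad U_k=aU_{k-1}+\beta\xi_k,\qquad U_0=0 .$$
The sequences $(\xi_k)$ and $(\varepsilon_k)$ are i.i.d. and independent of each other, and $\xi_k$ is standard Gaussian. For $u\neq0$, the variable $u\varepsilon_k$ has density
$$f_u(z)=\lambda u^2|z|^{-3}\exp(-\lambda u^2/z^2),$$
with $\lambda>0$ known. The chain starts from $0$ because it has no stationary law when $a=1$. The sign of $a$ is not identifiable, so we take $\theta=(a,\beta)\in[0,\infty)\times(0,\infty)$. Probabilities refer to the true value $\theta_0=(a_0,\beta_0)$ unless otherwise stated.

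Set
$$X_k=U_k^2,\qquad Y_k=\lambda/Z_k^2,\qquad \Gamma_k=X_kY_k .$$
The $\Gamma_k$ are i.i.d. standard exponential variables, independent of $(U_k)$. Let $\ell_n(\theta)$ be the log-likelihood of $(Y_1,\dots,Y_n)$. Thus $e^{\ell_n(\theta)}$ is the integral of $\prod_k u_k^2e^{-Y_ku_k^2}$ against the law of the chain under $\theta$, and
$$\log L_n(\theta)=\ell_n(\theta)+\sum_{k\le n}\log(\lambda|Z_k|^{-3}).$$

We shall use
$$R_k=(1+U_k^2/\beta_0^2)^{1/2},\quad \Lambda_n=\sum_{k\le n}R_k^{-1},\quad v_n=\sqrt n+n\sqrt{1-a_0},\quad r_n=\sqrt n\log n .$$
We denote by $W$ a standard Brownian motion on $[0,1]$ and by $\mathcal L$ its occupation density at $0$. The variable $\mathcal L$ has the law of $|W_1|$, so it is a.s. positive. By scaling, **we take $\beta_0=1$ in all proofs.**

## 3 Exact likelihood

### 3.1 The filtering algorithm

Fix $a>0$ and $t=\beta^2$. A dot denotes $t\,\partial/\partial t$, the observations being fixed.

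For a probability generating polynomial $P(z)=\sum\alpha_iz^i$, let $G(s,P)$ be the mixture, with weights $\alpha_i$, of the Gamma laws of shape $i+1/2$ and scale $s$. It is the image under $u\mapsto u^2$ of a serial Gaussian law of Genon-Catalot (2003). Its Laplace transform at $y>-1/s$ is
$$z^{1/2}P(z),\qquad z=(1+sy)^{-1}.\tag{1}$$

Under $\theta$, the laws of $X_k$ given $Y_1,\dots,Y_{k-1}$ and given $Y_1,\dots,Y_k$ are $G(s_k,P_k)$ and $G(\hat s_k,\hat P_k)$. Here $s_1=2t$, $P_1=1$, and
$$\hat s_k=\frac{s_k}{1+s_kY_k},\qquad s_{k+1}=2t+a^2\hat s_k,\qquad \pi_k=1-\frac{2t}{s_{k+1}},\tag{2}$$
$$\tilde P_k(z)=P_k\Big(\frac z{1+s_kY_k}\Big),\quad \hat P_k(z)\propto z\big(\tfrac12\tilde P_k(z)+z\tilde P_k'(z)\big),\quad P_{k+1}(z)=\hat P_k(1-\pi_k+\pi_kz).\tag{3}$$
This is the known algorithm of Genon-Catalot (2003), written with generating functions. The update is multiplication of the density by $xe^{-Y_kx}$. The prediction follows from (1) and
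$$\mathbb E_\theta(e^{-yX_{k+1}}|X_k)=(1+2ty)^{-1/2}\exp\big(-a^2X_ky/(1+2ty)\big).$$

### 3.2 Zeros of the mixture polynomial

A law whose generating polynomial has real zeros is that of a sum of independent Bernoulli variables. This is a classical tool (see Pitman, 1997), and it applies here.

**Proposition 3.1.** *For any positive $Y_1,Y_2,\dots$, we have*
$$P_k(z)=\prod_{j<k}(1-q_{k,j}+q_{k,j}z),\qquad \hat P_k(z)=\prod_{j\le k}(1-\hat q_{k,j}+\hat q_{k,j}z),$$
*with $1>q_{k,1}>q_{k,2}>\dots>0$ and $1=\hat q_{k,1}>\hat q_{k,2}>\dots>0$. Moreover:*

1) *$q_{k+1,j}=\pi_k\hat q_{k,j}$ and $\hat q_{k,j+2}\le q_{k,j}$.*

2) *These quantities are smooth in $t$, with $0\le\dot s_k\le s_k$ and $\dot q_{k,j}\le0$.*

*Proof.* By (2) and induction, $s_k$ is nondecreasing in $t$ and $s_k/t$ is nonincreasing. Hence $\dot\pi_k\le0$.

Suppose that $P_k$ has simple zeros $-\rho_j$, where $0<\rho_1<\dots<\rho_{k-1}$ are smooth and nondecreasing in $t$. Then $q_{k,j}=1/(1+\rho_j)$. The zeros of $\tilde P_k$ are $-\tilde\rho_j$, where $\tilde\rho_j=(1+s_kY_k)\rho_j$. Those of $\hat P_k$ are $0$ and the points $-\rho$ such that
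$$\frac12+\sum_j\frac{\rho}{\rho-\tilde\rho_j}=0 .$$
Between its poles, the left side has a negative derivative in $\rho$ and a positive derivative in each $\tilde\rho_j$. With $\tilde\rho_0=0$, it therefore has exactly one root $\hat\rho_{j+1}$ in each interval $(\tilde\rho_{j-1},\tilde\rho_j)$, and this root is smooth and nondecreasing in $t$. In particular $\hat\rho_{j+2}>\rho_j$. The last relation in (3) gives $q_{k+1,j}=\pi_k\hat q_{k,j}$, which completes the induction. □

From now on we omit the index $k$ when possible. Define
$$\chi(q,x)=\frac q{(1+x)(1+(1-q)x)},\qquad \Phi(x)=\frac1{2(1+x)}+\sum_j\chi(q_j,x),$$
$$\nu=\Phi(0)=\tfrac12+\sum_jq_j,\qquad m=s\nu,\qquad b=\dot m/m,\qquad N(w)=\Phi(w/\nu)/\nu,\qquad g=-N'(0).$$
By (1), $m$ is the predicted mean of $X_k$, and the predicted Laplace transform of $X_k/m$ is $\exp(-\int_0^wN)$. So the conditional density of $Y_k$ given the past is
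$$p_k(y)=mN(my)\exp\Big(-\int_0^{my}N\Big)=s\Phi(sy)\exp\Big(-\int_0^{sy}\Phi\Big).\tag{4}$$

After the update, $X_k/m$ has mean $A_1=N-N'/N$ and variance $A_2=-N'+(N'/N)'$, both evaluated at $w=mY_k$. With $\tau=t/(a^2m)$, the prediction step gives
$$m_{k+1}=a^2m(A_1+\tau),\qquad g_{k+1}=\frac{A_2+4\tau A_1+2\tau^2}{(A_1+\tau)^2}.\tag{5}$$

**Lemma 3.1.** *Let $\psi_k=\dot p_k/p_k$. For $w,y\ge0$ and integers $r\geq0$, with $\dot N$ taken at fixed $w$:*

1) *$(1+w/\nu)^{-2}\le N(w)\le(1+w/\nu)^{-1}$ and $1/\nu\le g\le2/\nu$.*

2) *$|N^{(r)}(w)|\le C_r\nu^{-r}$ and $|\dot N^{(r)}(w)|\le C_r(1+|b|)\nu^{-r}$.*

3) *$|\log (p_k(y)/m)|\le(2+\nu)\log(1+sy)$ and $|\psi_k(y)|\le3+\nu+2s|\dot\nu|/t$.*

4) *If $w=my\le2\nu$, then $|\psi_k(y)-b(1-w)|\le C(1+|b|)(1+w)^2/\nu$.*

*Proof.* Point 1) is read from the definition of $\Phi$.

For 2), the functions $\partial_x^r\chi$ and $x\partial_x^{r+1}\chi$ are bounded by $C_rq$, and all $x$-derivatives of $\partial_q\chi=(1+(1-q)x)^{-2}$ are bounded. Since all the $\dot q_j$ have the same sign,
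$$\nu^{-1}\sum_j|\dot q_j|=-\dot\nu/\nu=\dot s/s-b\le1+|b| .$$
This proves 2).

The first bound in 3) follows from 1). For the second, differentiate the last expression in (4). Use $|x\Phi'|\le2\Phi$, $x\Phi\le\nu$, $\partial_q\chi\le2\Phi/(1-q)$, $\int_0^\infty\partial_q\chi\,dx=1/(1-q)$ and $1-q_j\ge2t/s$.

Finally,
$$\psi_k=b+\frac{\dot N+bwN'}{N}-bwN-\int_0^w\dot N .$$
As $N(0)=1$, $\dot N(0)=0$ and $N\ge1/9$ on $[0,2\nu]$, point 4) follows from 2). □

## 4 Main results

### 4.1 Statement of the problem

When the signal is at level $R$, the filter needs about $R$ steps to forget its past. There is thus no uniform rate of forgetting as $a_0\to1$, and we measure errors in powers of the current level.

Fix $K\ge1$. In this section, all bounds are uniform over
$$\tfrac12\le a_0\le1,\qquad \tfrac12\le a\le1,\qquad 1-a\le K(1-a_0),\qquad 1/K\le\beta/\beta_0\le K.\tag{6}$$
Let $\mathcal F_k=\sigma(U_1,\dots,U_k,\Gamma_1,\dots,\Gamma_{k-1})$ and $\mathbb E_k=\mathbb E(\cdot|\mathcal F_k)$, and write $\Delta x_k=x_{k+1}-x_k$. The prediction filter at time $k$ is $\mathcal F_k$-measurable, while $(\Gamma_k,\xi_{k+1})$ is independent of $\mathcal F_k$.

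Call a random sequence $(\omega_k)$ *tame* if, for every $p\ge1$,
$$\sum_{k\le n}\mathbb E\big(|\omega_k|^pR_k^{-2}\big)\le C_pv_n\qquad\text{for all }n .$$
Write $x=\mathcal O(R^\alpha)$ if $(x_kR_k^{-\alpha})$ is tame. Call $x$ *moderate* if this holds for some $\alpha$.

Events contained in $\{R_k^\delta\le\omega_k\}$, with $\delta>0$ and $\omega$ tame, are called *rare*. Their indicators are $\mathcal O(R^{-\alpha})$ for every $\alpha$. Hence **an estimate for a moderate sequence need only be checked off rare events.**

Finally, $A_n\approx B_n$ means $\|A_n-B_n\|_2\le Cv_n$. Sums without limits run over $k\le n$.

**Lemma 4.1.**

1) *Tameness is preserved by sums, products, $\mathbb E_k$ and shifts of the index by one. The sequences $\Gamma_k$, $\xi_{k+1}$, $\log|U_k|$, $(R_{k+1}/R_k)^{\pm1}$ and $(1-a_0)R_k^2$ are tame. Consequently $a^2=1+\mathcal O(R^{-2})$ and $\Delta U_k=\xi_{k+1}+\mathcal O(R^{-1})$. For real $r$, $\Delta (R^r)=\mathcal O(R^{r-1})$ and $\mathbb E_k\Delta (R^r)=\mathcal O(R^{r-2})$.*

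2) *If $\omega$ is tame, then $\sum\omega_kR_k^{-3/2}\approx0$ and $\omega_{n+1}-\omega_1\approx0$. If $D_k=\mathcal O(R^{-1/2})$ is $\mathcal F_{k+1}$-measurable, then $\sum D_k\approx\sum\mathbb E_kD_k$.*

3) *If $a_0=1$ and $\omega$ is tame, then $\max_{k\le n}|\omega_k|=O_P(n^\delta)$ for all $\delta>0$.*

**Lemma 4.2.** *Let $B_k=\mathcal O(R)$ be nonnegative and adapted. If $x_k\geq0$, $x_1\le B_1$ and $x_{k+1}\le\max(x_k-\frac14,B_{k+1})$, then $x=\mathcal O(R)$.*

**Lemma 4.3.** *Let $x$ be adapted and moderate, with $|x_{k+1}|\le|x_k+D_k|$. Suppose that*
$$D_k=\mathcal O(R^{\alpha-1/2})+|x_k|\mathcal O(R^{-1}),\qquad \mathbb E_kD_k=-\gamma_kx_k+\mathcal O(R^{\alpha-1})+|x_k|\mathcal O(R^{-3/2}),$$
*where $\gamma_k>0$ is adapted and $1/\gamma=\mathcal O(R)$. Then $x=\mathcal O(R^\alpha)$.*

These three lemmas are proved in the Appendix.

### 4.2 Stability for the scale parameter

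**Proposition 4.1.** *We have $s=\mathcal O(R)$ and $1/s=\mathcal O(R^{-1})$.*

*Proof.* The map $s\mapsto s/(1+sY)$ is increasing and 1-Lipschitz, and it sends $1/y$ to $1/(y+Y)$. By induction on $l\le k$,
$$s_{k+1}\le2tl+(Y_{k-l+1}+\dots+Y_k)^{-1}\le 2tl+\frac{\max_{k-l<j\le k}X_j}{\Gamma_{k-l+1}+\dots+\Gamma_k}.$$
Also $s_{k+1}\le2tl$ if $k<l$. Taking $l>p$ for the $p$-th moment shows that $s=\mathcal O(R^2)$.

The same map is concave. Bounding it by its tangent at $s=R$ gives
$$s_{k+1}\le(1+RY)^{-2}s+2t+R^2Y(1+RY)^{-2}.$$
The last term is at most $R$, and at most $2\Gamma$ off the rare event $\{|U|\le1\}$. So it is $\mathcal O(1)$. Similarly $1-(1+RY)^{-2}=\mathcal O(R^{-1})$, and its conditional mean is at least $c/R$ because $RY\ge\Gamma/R$. Lemma 4.3 applies with $\alpha=1$.

Next, $x=1/s$ is bounded, and $x_{k+1}=\phi(x_k+Y_k)$ with $\phi(u)=u/(a^2+2tu)$. The function $\phi$ is bounded, 4-Lipschitz and concave. Using its tangent at $1/R$, we get
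$$x_{k+1}\le\phi(x_k)+\mathcal O(R^{-2})\le(1-4t/R)x_k+\mathcal O(R^{-2}).$$
Lemma 4.3 applies with $\alpha=-1$. □

### 4.3 Stability for the mixture parameter

Set $Q_k=\sum_j\sqrt{q_{k,j}}$, $d_k=\log(m_k/R_k^2)$ and $e_k=1-\Gamma_k$. By Proposition 4.1, the event $\Omega_k=\{|U_k|\le1\}\cup\{s_kY_k>1\}$ is rare.

**Proposition 4.2.** *We have $Q=\mathcal O(R)$, $\nu=\mathcal O(R)$, $1/\nu=\mathcal O(R^{-1})$, $m=R^2+\mathcal O(R^{3/2})$ and $d=\mathcal O(R^{-1/2})$.*

*Proof.* Proposition 3.1 gives
$$Q_{k+1}\le\sqrt{\pi_k}\,(Q_k+2)\le(1-t/s_{k+1})Q_k+2\le\max(Q_k-1,\ 3s_{k+1}/t+2).$$
By Lemma 4.2, $Q=\mathcal O(R)$. Hence $\nu=\mathcal O(R)$ and $m=\mathcal O(R^2)$.

Off $\Omega_k$ we have $w=mY=m\Gamma/R^2+\mathcal O(R^{-2})=\mathcal O(1)$. Lemma 3.1 then gives
$$m|A_1-1-g(1-w)|\le Cm(w+w^2)/\nu^2=Cs^2Y(1+w)=\mathcal O(1).$$
By (5), $x=m-R^2$ therefore satisfies
$$\Delta x=-mg\,\Gamma R^{-2}x+mg\,e-2U\xi_{k+1}+\mathcal O(1).$$
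Since $s\le mg\le2s$, Lemma 4.3 gives $x=\mathcal O(R^{3/2})$. The event $\{|x|>R^2/2\}$ is thus rare. As $m\ge t$, the bounds on $d$ and on $1/\nu=s/m$ follow. □

To apply Lemma 4.3 to derivatives in $t$, we first need a rough bound.

**Proposition 4.3.** *The sequences $\dot\nu$ and $b$ are moderate.*

*Proof.* Let $\alpha_{k,i}$ and $\hat\alpha_{k,i}$ be the coefficients of $P_k$ and $\hat P_k$. Set $\vartheta_k(i)=-\dot\alpha_{k,i}/\alpha_{k,i}$ and $\nabla\vartheta_k(i)=\vartheta_k(i+1)-\vartheta_k(i)$, and define $\hat\vartheta_k$ likewise. By (3),
$$\hat\alpha_{k,j}\propto(j-\tfrac12)(1+sY)^{-j}\alpha_{k,j-1},\qquad \alpha_{k+1,i}=\sum_l\hat\alpha_{k,i+l}\binom{i+l}i\pi^i(1-\pi)^l .$$

Fix $0\le i\le k-1$. Let $J_i$ be a random value of $l$, with probabilities proportional to the terms of the last sum. Its generating function is proportional to $\hat P_k^{(i)}((1-\pi)z)$. By Rolle's theorem, the zeros of $\hat P_k^{(i)}$ are real, say $-\rho_j^{(i)}$ with $\rho^{(i)}_j$ increasing in $j$, and $\rho_j^{(i)}\ge\hat\rho_j=1/\hat q_j-1$. So $J_i=\sum_jI_j$, where the $I_j$ are independent Bernoulli variables with means
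$$o_j=\frac{1-\pi}{1-\pi+\rho_j^{(i)}}.$$

Put $\mu=\sum_j o_j$. Choose an index $j$ independently with probability $o_j/\mu$, and call $I$ the corresponding $I_j$. Differentiating the generating function shows that $J_i-I$ has the law of $J_{i+1}$. Also $\gamma:=\mathbb P(I=1)=\sum_j o_j^2/\mu$. In this proof, probabilities and expectations concern only these auxiliary variables.

By Proposition 3.1, the dot derivatives of $-\log\pi$, $\log(1-\pi)$ and $\log(1+sY)$ lie in $[0,1]$. Now
$$\vartheta_{k+1}(i)=\mathbb E\hat\vartheta_k(i+J_i)-i\,\dot\pi/\pi+\mathbb E(J_i)\,\dot\pi/(1-\pi).$$
Taking differences in $i$ and using the coupling, we obtain
$$\nabla\vartheta_{k+1}(i)\le3+\mathbb E\big[\nabla\vartheta_k(i+J_i-1);\,I=0\big].$$
Let $x_k$ be the least number $\ge1$ such that $\nabla\vartheta_k(j)\le12(x_k+j)$ for $0\le j\le k-2$. Then
$$\tfrac1{12}\nabla\vartheta_{k+1}(i)-i\le\tfrac14+(1-\gamma)(x_k-1)+\mu.\tag{7}$$

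If $\mu\le1/2$, the right side is at most $x_k-1/4$. Suppose now that $\mu>1/2$. Put $\hat Q=Q_k+2$ and
$$j^*=\lceil2\hat Q+8(1-\pi)\hat Q^2\rceil .$$
This number does not depend on $i$, and it is $\mathcal O(R)$ by Propositions 4.1 and 4.2. Since $\hat q_j\le\hat Q^2/j^2$, we have $o_j\le2(1-\pi)\hat Q^2/j^2$ for $j>j^*$. Thus $\sum_{j>j^*}o_j\le1/4\le\mu/2$. The Cauchy–Schwarz inequality on the first $j^*$ terms gives $\mu\le4j^*\gamma$. The right side of (7) is then at most $\frac14+\max(x_k-1,4j^*)$.

Therefore $x_{k+1}\le\max(x_k-\frac14,4j^*+1)$, and $x=\mathcal O(R)$ by Lemma 4.2. Finally,
$$0\le-\dot\nu=\sum_{i'<i}\alpha_i\alpha_{i'}(i-i')\big(\vartheta(i)-\vartheta(i')\big)\le12\sum_i\alpha_ii^2(x+i)\le Cx\nu^3,$$
because $(\alpha_i)$ is the law of a sum of independent Bernoulli variables with mean less than $\nu$. Since $b=\dot s/s+\dot\nu/\nu$, it is moderate too. □

We can now show that $(d,b)$ is close to a linear system. Put $\zeta_k=\xi_{k+1}U_k/R_k$ and
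$$u_k=\log p_k(Y_k)-\log(X_ke^{-\Gamma_k}).$$

**Proposition 4.4.** *The sequences $b$, $u$ and $\dot u$ are $\mathcal O(R^{-1/2})$, and*
$$\Delta d=\frac{2(\beta e-\zeta)}R+\mathcal O(R^{-3/2}),\qquad \mathbb E_k\Delta d=-\frac{2\beta d}R+\mathcal O(R^{-2}),\tag{8}$$
$$\Delta b=\frac{\beta e}R+\mathcal O(R^{-3/2}),\qquad \mathbb E_k\Delta b=-\frac{\beta(d+2b)}R+\mathcal O(R^{-2}),\tag{9}$$
$$\mathbb E_ku=-\tfrac12d^2+\mathcal O(R^{-3/2}),\qquad \dot u=be+\mathcal O(R^{-1}),\qquad \mathbb E_k\dot u=-bd+\mathcal O(R^{-3/2}).\tag{10}$$

*Proof.* Write $\mathcal O'(R^\alpha)$ for a term which is $\mathcal O(R^\alpha)$ and whose dot derivative is $(1+|b|)\mathcal O(R^\alpha)$. Let $\kappa=N''(0)$.

Off $\Omega_k$, the variable $w=mY$ is $\mathcal O'(1)$, since $\dot w=bw$. Also $N(w)\ge1/4$, $g=\mathcal O'(R^{-1})$, and $\kappa,\tau=\mathcal O'(R^{-2})$. Lemma 3.1 and Taylor's formula with integral remainder give
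$$N(w)=1-gw+\mathcal O'(R^{-2}),\quad N'(w)=-g+\kappa w+\mathcal O'(R^{-3}),\quad N''(w)=\kappa+\mathcal O'(R^{-3}).$$
Substituting in (4) and (5), we find
$$\Delta\log m=g(1-w)+\mathcal O'(R^{-2}),\tag{11}$$
$$\Delta g=(\kappa-2g^2)(1-w)-g^2+4\tau+\mathcal O'(R^{-3}),\tag{12}$$
$$u=d+\Gamma-w+g(w^2/2-w)+\mathcal O'(R^{-2}).\tag{13}$$

Since $mY=\Gamma e^d+\mathcal O'(R^{-2})$ off $\Omega_k$, we may take $w=\Gamma e^d$ in (11)–(13). All terms and their dot derivatives are then moderate, by Lemma 3.1 and Proposition 4.3. So these relations and their derivatives hold on $\Omega_k$ too. Note that
$$1-w=e+\mathcal O(R^{-1/2}),\quad \mathbb E_k(1-w)=-d+\mathcal O(R^{-1}),\quad \mathbb E_k(w^2/2-w)=\mathcal O(R^{-1/2}).$$

Differentiating (11) gives
$$\Delta b=\dot g(1-w)-gwb+(1+|b|)\mathcal O(R^{-2}).\tag{14}$$
Hence $\Delta b=(1+|b|)\mathcal O(R^{-1})$ and $\mathbb E_k\Delta b=-gb+(1+|b|)\mathcal O(R^{-3/2})$. As $1/g\le\nu$, Lemma 4.3 yields $b=\mathcal O(R^{-1/2})$.

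Both $\tau$ and $\dot\tau=(1-b)\tau$ now equal $\beta^2R^{-2}+\mathcal O(R^{-5/2})$. By (12), $\Delta g$ and $\Delta\dot g$ are $\mathcal O(R^{-2})$, and
$$\mathbb E_k\Delta g=-g^2+4\beta^2R^{-2}+\mathcal O(R^{-5/2}),\qquad \mathbb E_k\Delta\dot g=-2g\dot g+4\beta^2R^{-2}+\mathcal O(R^{-5/2}).$$
Apply Lemma 4.3 with $\alpha=-3/2$, first to $g-2\beta/R$ with $\gamma=g+2\beta/R$, then to $\dot g-\beta/R$ with $\gamma=2g$. We obtain
$$g=2\beta/R+\mathcal O(R^{-3/2}),\qquad \dot g=\beta/R+\mathcal O(R^{-3/2}).$$
Since $\Delta\log R^2=2\zeta/R+\mathcal O(R^{-2})$, (8) follows from (11). Likewise (9) follows from (14). The statements on $u$ and $\dot u$ follow from (13) and its derivative. □

### 4.4 Expansion of the likelihood

**Lemma 4.4.** *Let $d',b'$ correspond to a second value $\beta'$. Then*
$$\sum d^2\approx(\beta+\beta^{-1})\Lambda_n,\qquad \sum bd\approx\tfrac14(\beta-\beta^{-1})\Lambda_n,\qquad \sum bb'\approx J(\beta,\beta')\Lambda_n,$$
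*where $J$ is a smooth function and $J(1,1)=1/4$.*

*Proof.* Let $\Pi$ be a product of two of $d,b,d',b'$. Then $R\Pi$ is tame, $\Delta(R\Pi)=\mathcal O(R^{-1/2})$, and $\mathbb E_k\Delta(R\Pi)=R\,\mathbb E_k\Delta\Pi+\mathcal O(R^{-3/2})$. Summing and using Lemma 4.1 2), we get $\sum R\,\mathbb E_k\Delta\Pi\approx0$.

We have $\mathbb E_ke^2=1$, $\mathbb E_ke\zeta=0$ and $\mathbb E_k\zeta^2=1-R^{-2}$. So (8) and (9) give
$$\begin{aligned}
2(\beta+\beta')\textstyle\sum dd'&\approx4(\beta\beta'+1)\Lambda_n,\\
2(\beta+\beta')\textstyle\sum bd'&\approx2\beta\beta'\Lambda_n-\beta\textstyle\sum dd',\\
2(\beta+\beta')\textstyle\sum bb'&\approx\beta\beta'\Lambda_n-\beta\textstyle\sum db'-\beta'\sum bd'.
\end{aligned}$$
Solving this triangular system gives the result. □

**Theorem 4.1.** *For each $K\ge1$ there is a constant $C$ with the following property. For all $n\geq1$, all $\beta_0>0$ and all $a_0,a\in[1/2,1]$ with $1-a\le K(1-a_0)$,*
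$$\log L_n(a,\beta)=\sum_{k\le n}\log f_{U_k}(Z_k)-\frac12\Big(\frac\beta{\beta_0}+\frac{\beta_0}\beta\Big)\Lambda_n+\mathcal E_n(a,\beta),$$
*where*
$$\Big\|\sup_{1/K\le\beta/\beta_0\le K}|\mathcal E_n(a,\beta)|\Big\|_2\le C\big(\sqrt n+n\sqrt{1-a_0}\big).$$

*Proof.* We have $\mathcal E_n=\sum u_k+\frac12(\beta+\beta^{-1})\Lambda_n$. By (10) and Lemma 4.1, $\sum u\approx-\frac12\sum d^2$ and $\sum\dot u\approx-\sum bd$. Lemma 4.4 then gives $\mathcal E_n\approx0$ and $\dot{\mathcal E}_n\approx0$, uniformly in $\beta$. Bound the supremum by $|\mathcal E_n(a,1)|+\int|\dot{\mathcal E}_n|\,dt/t$ and apply Minkowski's inequality. □

**Remark.** For $n\ge2$, $\mathbb E\Lambda_n$ is of order $v_n\log\min(n,(1-a_0)^{-1})$. The error is thus of smaller order than the second term whenever $n\to\infty$ and $a_0\to1$, at any relative speed.

We first apply the theorem to the constant of Genon-Catalot and Kessler (2004b). Let $\gamma_E$ be Euler's constant.

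**Corollary 4.1.** *As $\delta=1-a_0^2\downarrow0$,*
$$H(\theta_0)=-1-\gamma_E-\frac12\log\frac{\lambda\beta_0^2}{2\delta}-\sqrt{\frac\delta{2\pi}}\,\log\frac1\delta+O(\sqrt\delta).$$

*Proof.* Let $L_n^{st}$ be the likelihood at $\theta_0$ with the stationary initial law. The law of our process has a bounded density with respect to the stationary one. So $L_n(\theta_0)\le CL_n^{st}$, and almost sure statements carry over to our process. Also $L_n^{st}/L_n(\theta_0)$ is a positive martingale, hence a.s. bounded. The theorem quoted in the Introduction therefore gives $n^{-1}\log L_n(\theta_0)\to H(\theta_0)$ a.s.

We have
$$\log f_{U_k}(Z_k)=-\log|U_k|-\tfrac12\log\lambda+\tfrac32\log\Gamma_k-\Gamma_k.\tag{15}$$
Here $\mathbb E\log\Gamma_k=-\gamma_E$. For $U\sim\mathcal N(0,1/\delta)$,
$$\mathbb E\log|U|=-\tfrac12\big(\gamma_E+\log(2\delta)\big),\qquad \mathbb E(1+U^2)^{-1/2}=\sqrt{\delta/2\pi}\,\big(\log(1/\delta)+O(1)\big).$$
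Divide by $n$ in Theorem 4.1, and apply the ergodic theorem and Fatou's lemma. □

**Corollary 4.2.** *Let $a_0=1$. Then $\Lambda_n/r_n\Rightarrow\mathcal L$, jointly with $U_{\lfloor n\cdot\rfloor}/(\beta_0\sqrt n)\Rightarrow W$. For the topology of locally uniform convergence in $\beta$,*
$$\frac1n\log L_n(1,\beta)+\frac12\log n\ \Longrightarrow\ -1-\frac32\gamma_E-\log(\beta_0\sqrt\lambda)-\int_0^1\log|W_s|\,ds,$$
$$\frac1{r_n}\log\frac{L_n(1,\beta)}{L_n(1,\beta_0)}\ \Longrightarrow\ -\frac{(\beta-\beta_0)^2}{2\beta\beta_0}\,\mathcal L .$$

*Proof.* Realize $U_k=\sqrt nW_{k/n}$, and let $\phi(u)=(1+u^2)^{-1/2}$. As $\phi'$ is integrable, $\mathbb E|\phi(U_k)-\phi(\sqrt nW_{s/n})|\le Cs^{-1/2}$ for $k-1<s\le k$. Hence
$$\Lambda_n=\sqrt n\int(n^{-1}+y^2)^{-1/2}\mathcal L^y\,dy+O_P(\sqrt n),$$
where $\mathcal L^y$ is the occupation density of $W$. This density is continuous with compact support, so the integral is $(\mathcal L+o(1))\log n$.

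Next, $n^{-1}\sum\log|W_{k/n}|\to\int_0^1\log|W_s|ds$ in $L^1$. Indeed $\mathbb E\big|\log|W_{\lceil ns\rceil/n}|-\log|W_s|\big|$ tends to $0$ for each $s>0$ and is at most $C(1+|\log s|)$. We conclude by Theorem 4.1 and (15). □

## 5 Approximations of the likelihood at the unit root

In Sections 5 and 6, $a_0=1$. We vary $\beta$ first, then $a$.

### 5.1 The variance parameter

Put $x=\log t$ and
$$\varphi_n(x)=\ell_n(1,e^{x/2})-\ell_n(1,1),\qquad S_n=2\varphi_n'(0)/\sqrt{r_n}.$$
The error in Theorem 4.1 is too large for a local study. We improve it by centring the score exactly.

**Proposition 5.1.** *The sequence $S_n$ is tight. For any $\eta_n\to0$,*
$$\sup_{|x|\le\eta_n}\frac{|\varphi_n(x)-x\varphi_n'(0)+x^2\Lambda_n/8|}{1+r_nx^2}\to0\quad\text{in probability.}$$

*Proof.* We indicate the parameter by a superscript. Since $\int\psi_k^xp_k^x\,dy=0$,
$$\mathbb E\big(\psi_k^x(Y_k)\,|\,Y_1,\dots,Y_{k-1}\big)=\int\psi_k^x(p_k^0-p_k^x)\,dy=-\int_0^xI_k(x,x')\,dx',$$
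where $I_k(x,x')=\int\psi_k^x\psi_k^{x'}p_k^{x'}dy$. With primes referring to $x'$, we claim that
$$I_k(x,x')=bb'+\mathcal O(R^{-3/2}).\tag{16}$$

We have $m/m'=1+\mathcal O(R^{-1/2})$, so we may assume $m\le2m'$. By Lemma 3.1 1), the survival function of $w'=m'y$ under $p_k^{x'}$ lies between $e^{-w}$ and $\exp(-w/(1+w/\nu'))$. On $[0,\nu']$ it therefore differs from $e^{-w}$ by at most $w^2e^{-w/2}/\nu'$.

Let $\nu^*=\min(\nu,\nu')$. The set $\{w'>\nu^*\}$ has mass at most $e^{-\nu^*/2}$, which is $\mathcal O(R^{-\alpha})$ for all $\alpha$. By Lemma 3.1 3), its contribution is negligible. On its complement, Lemma 3.1 4) gives, uniformly in $y$,
$$\psi_k^x\psi_k^{x'}=bb'(1-w')^2+(1+w')^4\mathcal O(R^{-3/2}).$$
The bound on the survival function shows that, on this complement, $(1-w')^2$ has integral $1+\mathcal O(R^{-1})$ and $(1+w')^4$ has a bounded integral. This proves (16).

By (16) and Lemma 4.4,
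$$\varphi_n'(x)=M_n(x)-\int_0^x\big(J(e^{x/2},e^{x'/2})\Lambda_n+\varrho_n(x,x')\big)dx',\qquad \|\varrho_n(x,x')\|_2\le C\sqrt n,\tag{17}$$
where $M_n(x)$ is the martingale obtained by centring the $\psi_k^x(Y_k)$. In particular $M_n(0)=\varphi_n'(0)$. By (10), Lemma 4.4 and $\mathbb E\Lambda_n\le Cr_n$, we have $\mathbb EM_n(0)^2\le Cr_n$ and
$$\mathbb E\big(M_n(x)-M_n(0)\big)^2\le\mathbb E\sum(b^x-b^0)^2+C\sqrt n\le Cr_n\big(|x|+1/\log n\big).$$

Now integrate (17). We may assume $\eta_n\ge r_n^{-1/2}$. The martingale contributes to the supremum at most
$$\int_{|x|\le\eta_n}\frac{|M_n(x)-M_n(0)|}{1+r_nx^2}\,dx,$$
whose mean is at most $C(\eta_n+1/\log n)^{1/2}$. Replacing $J$ by $1/4$ costs at most $C\eta_n\Lambda_n/r_n$.

For the last term, consider the $O(\log n)$ points $x_j=2^jr_n^{-1/2}\le2\eta_n$, $j\geq0$. The contribution of $\varrho_n$ is at most
$$\max_j\frac4{r_nx_j^2}\iint_{[-x_j,x_j]^2}|\varrho_n| .$$
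Each term of this maximum has $L^2$ norm at most $C/\log n$. So the maximum has $L^2$ norm at most $C/\sqrt{\log n}$. □

With $m_k$ computed at $\theta_0$, define the following function of the observations:
$$T_n=(T_{n,1},T_{n,2},T_{n,3})=\Big(\frac{m_n}{n\beta_0^2},\ \frac{\sum m_k}{n^2\beta_0^2},\ \frac{\beta_0}{r_n}\sum m_k^{-1/2}\Big).$$
Let $T=(W_1^2,\int_0^1W_s^2ds,\mathcal L)$, and let $\mathcal G$ be a standard Gaussian variable independent of $W$.

**Proposition 5.2.** *We have $(T_n,S_n)\Rightarrow(T,\sqrt{\mathcal L}\,\mathcal G)$.*

*Proof.* We use the change of measure argument of Sweeting (1980). Fix $h$, put $x_n=2h/\sqrt{r_n}$, and let $\mathbb P_n^h$ correspond to $(1,\beta_n)$ with $\beta_n=e^{x_n/2}$.

By scaling, the filter at $t=1$ under $\mathbb P_n^h$ is a rescaled copy of the filter at $t=e^{-x_n}$ under $\mathbb P$. With $V_k=U_k/\beta_n$, Proposition 4.2 and Lemma 4.1 therefore give
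$$T_n-\Big(\frac{V_n^2}n,\ \frac{\sum V_k^2}{n^2},\ \frac1{r_n}\sum(1+V_k^2)^{-1/2}\Big)\to0\quad\text{in }\mathbb P_n^h\text{-probability}.\tag{18}$$
So $T_n\Rightarrow T$ under $\mathbb P_n^h$, for every $h$.

By Proposition 5.1, $\varphi_n(x_n)=hS_n-h^2T_{n,3}/2+o_P(1)$ is tight under $\mathbb P$. By scaling, its law under $\mathbb P_n^h$ is that of $-\varphi_n(-x_n)$ under $\mathbb P$, which is also tight. The two laws of the observations are thus mutually contiguous.

Let $(T,S)$ be a limit of $(T_n,S_n)$ along a subsequence. Le Cam's third lemma gives
$$\mathbb E\,F(T)e^{hS-h^2\mathcal L/2}=\mathbb E F(T)$$
for all bounded continuous $F$ and all $h$. Hence $S$ is $\mathcal N(0,\mathcal L)$ given $T$. □

### 5.2 The autoregressive parameter

Fix $K>1$. For $a\in[1/2,K]$ and $t\in[1/K,K]$, put
$$c=n(a-1),\qquad F_n(a,t)=\ell_n(a,\sqrt{at})-\ell_n(1,\sqrt t).$$

**Proposition 5.3.**

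1) *For each $\eta>0$ there are $C,\delta>0$ such that, for large $n$, with probability at least $1-\eta$,*
$$e^{F_n(a,t)}\le e^{C|c|-\delta c^2}+e^{-n}\qquad\text{for all such }(a,t).$$

2) *Uniformly for $|c|\le K$ and $|\log t|\le K/\sqrt{r_n}$,*
$$F_n(a,t)=\tfrac12c(T_{n,1}-1)-\tfrac12c^2T_{n,2}+o_P(1).$$

3) *For each fixed $\theta$ with $a\neq1$, $\log(L_n(\theta)/L_n(\theta_0))=-n\log n+O_P(n)$.*

*Proof.* Let $\langle\cdot\rangle_t$ denote integration of the hidden path against its conditional law given $Y_1,\dots,Y_n$ under $(1,\sqrt t)$. For $u_0=0$,
$$\sum(u_k-au_{k-1})^2=a\sum(u_k-u_{k-1})^2+(a-1)^2\sum_{k<n}u_k^2-(a-1)u_n^2 .$$
With $\Sigma=\sum_{k<n}X_k$, $B=(a-1)/(2at)$ and $A=(a-1)B$, this gives
$$e^{F_n}=a^{-n/2}\langle e^{-A\Sigma+BX_n}\rangle_t=a^{-n/2}\langle e^{-A\Sigma}\rangle_t\,G_n,\tag{19}$$
where the last equality defines $G_n$.

We shall use the FKG inequality in the following form (Karlin and Rinott, 1980). If the logarithm of a positive density on $(0,\infty)^n$ has nonnegative mixed second derivatives, then increasing functions are nonnegatively correlated. This applies to $(|U_k|/\sqrt t)_{k\le n}$ under $\langle\cdot\rangle_t$, whose density is $\prod_k\cosh(z_kz_{k-1})$ times functions of single coordinates. The unnormalized density depends on $t$ only through $\exp(-t\sum Y_kz_k^2)$. So the law of this vector decreases stochastically as $t$ increases.

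*Bounds on $G_n$.* If $a\le1$, then $G_n\le1$.

Let $0<c\le n^{2/5}$. By Proposition 3.1, $s_n$ and $m_{n+1}/t$ are monotone in $t$. Section 4 therefore gives $\sup_ts_n=o_P(n^{3/5})$ and $\sup_tm_{n+1}=O_P(n)$. In particular $B\hat s_n\to0$ uniformly, in probability. The FKG inequality and (1) then give, with probability tending to one,
$$G_n\le\langle e^{BX_n}\rangle_t\le e^{2Bm_{n+1}}=e^{cO_P(1)}.\tag{20}$$

Now let $a>1$ be arbitrary. Then $G_n$ is the mean of $e^{BX_n}$ under the filter for $(1,\sqrt t)$ run on the data $Y_1+A,\dots,Y_{n-1}+A,Y_n$. For this filter, $1/s_k\ge B$ for all $k\le n$. This follows by induction from $1/s_1\geq B$ and $2t+1/(A+B)=1/B$. Hence $\pi_k\le1/a$ for $k<n$, and Proposition 3.1 gives $\hat q_{n,j}\le a^{-\lfloor(j-1)/2\rfloor}$. Moreover $(1-B\hat s_n)^{-1}-1\le B/Y_n$. By (1),
$$\log G_n\le3\sum_{i\ge0}\log(1+a^{-i}B/Y_n)\le\frac{C\log^2(2+1/Y_n)}{a-1}=\frac nc\,O_P(\log^2n).\tag{21}$$
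For $c>n^{2/5}$, this is uniformly $o_P(\min(c^2,n))$.

In all cases, therefore, we have uniformly
$$\log G_n\le|c|\,O_P(1)+c^2o_P(1)\qquad\text{and}\qquad\log G_n\le o_P(n).$$

*Proof of 1).* By Theorem 4.1, uniformly in $t$,
$$\ell_n(1,\sqrt t)=n\log n+O_P(n).\tag{22}$$
On $\{\Sigma\le\delta n^2\}$, the inequality between arithmetic and geometric means bounds $\prod X_ke^{-Y_kX_k}$ by $(2\delta n)^{n-1}/Y_n$. Thus
$$\langle e^{-A\Sigma}\rangle_t\le e^{-\delta c^2/(2at)}+(2\delta)^{n-1}e^{O_P(n)},$$
where the $O_P$ term does not depend on $\delta$. Also $a^{-n/2}\le\min(e^{|c|},e^{n/2})$. Insert these bounds in (19) and take $\delta$ small.

*Proof of 2).* At each of the two endpoints $t=\exp(\pm K/\sqrt{r_n})$, relation (18) shows that the law of $(X_n/(tn),\Sigma/(tn^2))$ under $\langle\cdot\rangle_t$ concentrates at $(T_{n,1},T_{n,2})$. This holds in probability under $(1,\sqrt t)$, and so under $\mathbb P$ by contiguity. Stochastic monotonicity makes the concentration uniform between the endpoints. The last inequality in (20), applied with $2B$, bounds the second moment of $e^{-A\Sigma+BX_n}$ under $\langle\cdot\rangle_t$ by $O_P(1)$, uniformly. We may therefore pass to the limit in (19).

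*Proof of 3).* By (22), it suffices to show that $\ell_n(\theta)=O_P(n)$. If $0\le a<1$, then $\sum U_k^2\le\beta^2(1-a)^{-2}\sum\xi_k^2$ under $\theta$. Hence
$$e^{\ell_n(\theta)}\le\mathbb E_\theta\Big(\frac1n\sum X_k\Big)^n\le\big(3\beta^2(1-a)^{-2}\big)^n.\tag{23}$$
If $a>1$, then (19) gives $e^{\ell_n(\theta)}\le A^{1-n}G_n/Y_n$, and (21) applies.

For a lower bound, restrict the integral defining $e^{\ell_n}$ to $\frac12\le u_k^2\max(1,Y_k)\le1$. This gives $\ell_n(\theta)\ge-Cn-\frac32\sum\log^+Y_k$, and $\mathbb E\log^+Y_k$ is bounded. □

Together, Corollary 4.2 and point 3) give the asymptotic behaviour of the likelihood at every fixed $\theta$.

## 6 The maximum likelihood estimator

Let $\Theta$ be a compact subset of $[0,\infty)\times(0,\infty)$ containing $\theta_0=(1,\beta_0)$ in its interior. Let $(\hat a_n,\hat\beta_n)$ be any measurable maximizer of $L_n$ over $\Theta$.

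**Theorem 6.1.** *The following statements hold.*

1) *Under $\theta_0$, uniformly for $(c,h)$ in compact sets,*
$$\log\frac{L_n\big(1+c/n,\ \beta_0(1+h/\sqrt{r_n})\big)}{L_n(\theta_0)}=\frac c2(T_{n,1}-1)-\frac{c^2}2T_{n,2}+hS_n-\frac{h^2}2T_{n,3}+o_P(1).$$

2) *Under $\theta_0$,*
$$\Big(n(\hat a_n-1),\ n^{1/4}\sqrt{\log n}\,\Big(\frac{\hat\beta_n}{\beta_0}-1\Big)\Big)\Longrightarrow\Big(\frac{W_1^2-1}{2\int_0^1W_s^2ds},\ \frac{\mathcal G}{\sqrt{\mathcal L}}\Big).$$

3) *Under $(1+c_0/n,\beta_0)$, with $c_0\in\mathbb R$, point 2) holds with $W$ replaced by the solution of $dV_s=c_0V_sds+dW_s$, $V_0=0$, and with $\mathcal L$ replaced by the occupation density of $V$ at $0$.*

*Proof.* For $a\ge1/2$ and $t=\beta^2/a$,
$$\ell_n(a,\beta)-\ell_n(\theta_0)=F_n(a,t)+\varphi_n(\log t).$$
At the parameter in 1), $\log t=2h/\sqrt{r_n}+O(1/r_n)$. So 1) follows from Propositions 5.1 and 5.3, together with (18).

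By (22) and (23), $\hat a_n\ge1/2$ with probability tending to one. Put $\hat t=\hat\beta_n^2/\hat a_n$ and $\hat x=\log\hat t$. Then
$$F_n(\hat a_n,\hat t)+\varphi_n(\hat x)\ge0 .$$
Proposition 5.3 1) gives $\sup F_n\le O_P(1)$, so $\varphi_n(\hat x)\ge-O_P(1)$. Since $\mathcal L>0$, Corollary 4.2 implies that $\hat x\to0$ in probability.

Choose $\eta_n\to0$ with $\mathbb P(|\hat x|\le\eta_n)\to1$. Proposition 5.1 shows that $\sqrt{r_n}\,\hat x$ and $\varphi_n(\hat x)$ are tight. Consequently $F_n(\hat a_n,\hat t)\ge-O_P(1)$, and Proposition 5.3 1) shows that $n(\hat a_n-1)$ is tight.

The rescaled estimator is thus tight. By 1), it differs by $o_P(1)$ from the maximizer of the quadratic function, which is
$$\Big(\frac{T_{n,1}-1}{2T_{n,2}},\ \frac{S_n}{T_{n,3}}\Big).$$
Proposition 5.2 gives 2).

Finally, the likelihood ratio at $(c_0,0)$ converges, jointly with $(T_n,S_n)$, to
$$\exp\Big(c_0\int_0^1W\,dW-\frac{c_0^2}2\int_0^1W^2ds\Big).$$
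This is the Girsanov density of $V$, and it does not involve $\mathcal G$. Le Cam's third lemma gives 3). □

**Remark.**

1) With $c=0$, point 1) and Proposition 5.2 state that the model is locally asymptotically mixed normal in $\beta$ (see Jeganathan, 1982). The rescaled error of $\hat\beta_n$ equals $S_n/T_{n,3}+o_P(1)$. So $\hat\beta_n$ is efficient in the sense of that theory, and nothing is lost by not knowing $a$.

2) The limit for $\hat a_n$ is the Dickey–Fuller law of the estimator computed from $(U_k)$ itself. The noise has no first order effect on the estimation of $a$, while it slows the rate for $\beta$ from $n^{1/2}$ to $n^{1/4}(\log n)^{1/2}$.

## 7 Concluding remarks and open problems

The unit root is the largest value of $a$ at which $\beta$ can be estimated consistently.

**Proposition 7.1.** *For fixed $a>1$, the laws of $(Z_k)_{k\ge1}$ under $(a,\beta)$, $\beta>0$, are all equivalent.*

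*Proof.* The sequence $a^{-k}U_k$ converges to a nondegenerate Gaussian variable $U_\infty$, and $U_k-a^kU_\infty$ has bounded second moment. Hence $\sum_k\log^2\big(X_k/(a^{2k}U_\infty^2)\big)<\infty$ a.s.

Let $\mathbb Q_z$ be the product of the exponential laws with rates $a^{2k}z^2$. By Kakutani's theorem, the law of $(Y_k)$ given $(U_k)$ is a.s. equivalent to $\mathbb Q_{U_\infty}$. So a set is null for the law of $(Y_k)$ if and only if it is $\mathbb Q_z$-null for Lebesgue almost all $z$. This condition does not involve $\beta$. The signs of the $Z_k$ are i.i.d., symmetric and independent of $(Y_k)$, which completes the proof. □

Some questions remain open. For fixed $a_0<1$, Theorem 4.1 determines $H(\theta_0)$ only up to $O(\sqrt{1-a_0})$. The theorem covers the intermediate regime where $a_0\to1$ and $n(1-a_0)\to\infty$, but we have not derived the law of the estimator there. At the unit root, our bound on the relative error of the contrast is only $1/\log n$, so the term of order $\sqrt n$ would be useful in practice. Finally, our proofs rely on the real zeros of $P_k$, and other noise laws would need a different argument.

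## 8 Appendix

### 8.1 Proof of Lemma 4.1

Whatever the starting point, $U_k$ is Gaussian with variance of order $\min(k,(1-a_0)^{-1})$. Bounding its density by its maximum, we get
$$\sum\mathbb E\phi(U_k)\le Cv_n\int\phi\qquad\text{for all }\phi\ge0.\tag{24}$$
In particular $\sum\mathbb ER_k^{-1-\delta}\le C_\delta v_n$ for $\delta>0$. By Hölder's inequality, the definition of tameness is therefore unchanged if $R_k^{-2}$ is replaced by $R_k^{-1-\delta}$, for any $\delta>0$.

1) Sums, products and $\mathbb E_k$ are handled by the inequalities of Hölder and Jensen. The listed sequences are tame by independence, by (24), and by the bounds
$$(R_{k+1}/R_k)^{\pm1}\le2(1+|\xi_{k+1}|),\qquad (1-a_0)^p\,\mathbb ER_k^{2p-2}\le C_p(1-a_0).$$
The first of these bounds and the Cauchy–Schwarz inequality handle shifts. The last assertions follow from (6) and Taylor's formula.

2) Let $H_n=\sum R_k^{-3/2}$. The Markov property and (24) give $\mathbb EH_n^3\le Cv_n^3$. By Hölder's inequality,
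$$\mathbb E\Big(\sum|\omega_k|R_k^{-3/2}\Big)^2\le(\mathbb EH_n^3)^{1/2}\Big(\mathbb E\sum\omega_k^4R_k^{-3/2}\Big)^{1/2}\le Cv_n^2 .$$
For $k\le n+1$, we have
$$\mathbb E\omega_k^2\le(\mathbb E\omega_k^4R_k^{-2})^{1/2}(\mathbb ER_k^2)^{1/2}\le C\sqrt{nv_n}\le Cv_n^2 .$$
If $D_k=\omega_kR_k^{-1/2}$, the martingale $\sum(D_k-\mathbb E_kD_k)$ has variance at most $\sum\mathbb E\omega_k^2R_k^{-1}\le C\sqrt{nv_n}\le Cv_n^2$.

3) For every $p$,
$$\max_{k\le n}|\omega_k|^p\le\max_{k\le n}R_k^2\cdot\sum|\omega_k|^pR_k^{-2}=O_P(n^{3/2}).\qquad\square$$

### 8.2 Proof of Lemma 4.2

By induction, $x_k\le\max_{j\le k}(B_j-(k-j)/4)$. Hence
$$x_k^p\le\sum_{j\le k}B_j^p\,1_{\{k-j\le4B_j\}} .$$
Given $\mathcal F_j$, the increment $U_{j+l}-U_j$ is Gaussian, with variance at most $l$ and mean at most $l(1-a_0)R_j$ in absolute value. Thus, for every integer $r\geq1$ and uniformly in $l\le4B_j$,
$$\mathbb P(R_{j+l}<R_j/2\,|\,\mathcal F_j)\le C_r\big(l^2(1-a_0)^2+lR_j^{-2}\big)^r=\mathcal O(R_j^{-r}).$$
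It follows that $\mathbb E_jR_{j+l}^{-r}=\mathcal O(R_j^{-r})$. Taking $r=p+3$, with $p$ an integer, we get
$$\sum\mathbb E\,x_k^pR_k^{-p-3}\le\sum_{j\le n}\mathbb E\big[B_j^p(1+4B_j)\,\mathcal O(R_j^{-p-3})\big]\le Cv_n .$$
So $x/R$ is tame, by the observation following (24). □

### 8.3 Proof of Lemma 4.3

Fix an integer $p\ge1$. Put $y_k=x_kR_k^{-\alpha}$ and $V_k=y_k^{2p}/R_k$. Then
$$V_{k+1}\le R^{-1}(y+DR^{-\alpha})^{2p}(1+\rho),\qquad \rho=(R_k/R_{k+1})^{2p\alpha+1}-1 .$$
By Lemma 4.1, $\rho=\mathcal O(R^{-1})$ and $\mathbb E_k\rho=\mathcal O(R^{-2})$. Expanding the power and using the assumptions gives
$$\mathbb E_k\Delta V\le R^{-2}\big[-2p\gamma R\,y^{2p}+(1+|y|)^{2p-1}\mathcal O(1)+y^{2p}\mathcal O(R^{-1/2})\big].$$

Since $1/(\gamma R)$ is tame, Young's inequality bounds the second term in the bracket by $\frac12\gamma Ry^{2p}+\mathcal O(1)$. The third term is at most $\frac12\gamma Ry^{2p}$ off a rare event. On that event it is $\mathcal O(1)$, because $y$ is moderate. Therefore
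$$\mathbb E_k\Delta V\le R^{-2}\big[-\gamma Ry^{2p}+\mathcal O(1)\big].$$

Each $V_k$ is integrable and $\mathbb EV_1\le C$, again because $y$ is moderate. Summing gives $\sum\mathbb E(\gamma Ry^{2p}R^{-2})\le Cv_n$. Finally,
$$\sum\mathbb E|y|^pR^{-2}\le\Big(\sum\mathbb E\,\gamma Ry^{2p}R^{-2}\Big)^{1/2}\Big(\sum\mathbb E\,(\gamma R)^{-1}R^{-2}\Big)^{1/2}\le Cv_n .\qquad\square$$
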